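\documentclass[12pt]{article}

\usepackage[a4paper, total={6.8in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rh}{R_{\textnormal{h}}}
\newcommand{\CiRh}{C^{(\textnormal{I})}(\Rh)}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Capacity Theorem for State-Dependent DMCs
with a Message-Cognizant Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A short, self-contained proof is given of the Lapidoth--Wang--Yan
capacity formula for a finite-alphabet memoryless channel with IID
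states, where a helper that knows the message and the whole state
sequence sends one rate-limited description to both encoder and
decoder. The direct part follows from Jensen's inequality, an
exponential integral, and the weak law of large numbers. It needs no
typicality lemmas, time-sharing, or rate-splitting.
\end{abstract}

\section{Introduction and Main Result}

We consider a state-dependent discrete memoryless channel (SD-DMC)
whose encoder and decoder are both assisted by a helper. The helper
knows the message and all the states in advance, but the number of bits
it may send is limited. Lapidoth, Wang, and Yan determined the capacity
in~\cite{LWY}, and showed in the journal version~\cite{LWYjournal} that
feedback does not increase it. The formula is theirs. Our contribution
is a simpler proof.

The code in \cite{LWY} is built in three layers: a joint-typicality
code, time-sharing among several such codes, and a split of the help
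into state bits and message bits. We replace all three by one random
table, with a row for each message and a column for each description.
The helper, knowing the row, picks the best cell in it. The decoder,
knowing the column, picks the best cell in it. Because a row and a
column share only one cell, a single integral bounds the probability
that the two picks agree. Both the objective and the constraint of the
capacity formula can be read off the result.

The tools have been used before. Selecting codewords by means of shared
exponential variables, in place of covering and packing, is the idea
behind the Poisson matching lemma of Li and Anantharam~\cite{LA}; a
related collision probability is computed in~\cite{MJ}. Our selection
rule is the finite-list version used by Phan, Khisti, and
Louizos~\cite{PKL} for source coding. Bounding the probability of
\emph{correct} decoding through Jensen's inequality and the unit mean
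of a likelihood ratio is the method of Yassaee, Aref, and
Gohari~\cite{YAG}. We borrow these ideas but assume none of the results
of these papers.

\subsection{Problem Formulation}

The input alphabet $\set X$, output alphabet $\set Y$, and state
alphabet $\set S$ are finite, and the channel is memoryless with law
$W(y|x,s)$. Logarithms are binary. For a blocklength $n$ and rates
$R,\Rh\ge0$, let $\M$ and $\T$ be sets of sizes $\lceil 2^{nR}\rceil$
and $\lfloor 2^{n\Rh}\rfloor$. The message $M$ is uniform on $\M$ and
independent of the states $S_1,\dots,S_n$, which are IID $\sim Q_S$.

A coding scheme consists of three deterministic mappings $h$, $f$, and
$\psi$. They give the description $T\in\T$, the channel inputs, and the
decoder's guess:
\begin{equation}
T=h(S^n,M),\qquad X^n=f(M,T),\qquad \hat M=\psi(Y^n,T).
\end{equation}
The capacity $C(\Rh)$ is the supremum of the rates $R$ at which some
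sequence of schemes has $\Pr[\hat M\ne M]\to0$ as $n\to\infty$.

\subsection{Main Result}

We first recall the single-letter expression of \cite{LWY}.

\begin{definition}
Let
\begin{equation}\label{eq:C}
\CiRh\triangleq\sup\,\bigl\{I(U;Y|V)-I(U;S|V)+\Rh\bigr\},
\end{equation}
the supremum being over all finite-valued $U$ and $V$ for which
$I(U;S|V)\le\Rh$ and the joint PMF has the form
\begin{equation}\label{eq:joint}
Q_V(v)\,Q_S(s)\,Q_{U|S,V}(u|s,v)\,Q_{X|U,V}(x|u,v)\,W(y|x,s).
\end{equation}
\end{definition}

The next proposition shows that the supremum is a maximum, as it is
written in \cite{LWY}. Neither the direct part nor the converse depends
on it.

\begin{proposition}\label{prop:card}
The supremum in \eqref{eq:C} is attained with $V$ constant, $X$ a
function of $U$, and $|\set U|\le|\set X|\,|\set S|+1$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:card}.
\end{proof}

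\begin{theorem}[Lapidoth, Wang, and Yan {\cite[Theorem 4]{LWY}}]
\label{thm:C}
For every SD-DMC as above and every $\Rh\ge0$,
\begin{equation}
C(\Rh)=\CiRh.
\end{equation}
\end{theorem}

\begin{proof}
Section~\ref{sec:ach} shows that $C(\Rh)\ge\CiRh$, and
Section~\ref{sec:conv} shows the reverse inequality.
\end{proof}

\begin{remark}
All that Section~\ref{sec:conv} uses about the encoder is that $X_k$ is
a function of $(M,T,Y^{k-1})$. It therefore also recovers the result
of~\cite{LWYjournal} that output feedback to the encoder leaves this
capacity unchanged.
\end{remark}

\subsection{Discussion}

\emph{What is saved.} The direct part in \cite{LWY} starts with a
convexity argument that makes the input mapping deterministic. It then
analyzes a strong-typicality code in three steps: covering, the Markov
lemma, and packing. Such codes are time-shared to account for $V$, and
an error-free message stream of rate $R_0$ is added. Finally, $R_0$ is
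optimized using a second form of \eqref{eq:C}.\footnote{This comparison
is with the text of \cite{LWY}. Of \cite{LWYjournal} we have consulted
only the abstract.} Here the convexity and time-sharing steps are
replaced by the substitution \eqref{eq:absorb}. The remaining steps are
replaced by Lemma~\ref{lem:oneshot} and the law of large numbers. Our
converse is the Fano argument of \cite{LWY}, shortened by a choice of
auxiliary variable for which $nI(U;S|V)$ equals $H(T|M)$ exactly.

\bigskip

\noindent\emph{Useless channel.} It may seem odd that no description
bits are reserved for the message. To see why none need be, suppose the
channel is ignored and the cells hold only IID exponential weights. The
helper names the column of the lightest cell in row $M$, and the
decoder names the row of the lightest cell in that column. Decoding is
correct exactly when some cell of row $M$ is the lightest of the
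$|\T|+|\M|-1$ cells in its row and column. This has probability
\begin{equation}
\frac{|\T|}{|\T|+|\M|-1},
\end{equation}
which tends to one for $R<\Rh$. The general scheme works in the same
way. Informally, any freedom of choice not needed to match the states
goes into finding an unusually light cell, and a light cell stands out
to the decoder.

\bigskip

\noindent\emph{No help.} When $|\T|=1$ and $U=X$ is independent of $S$,
Lemma~\ref{lem:oneshot} reduces to the bound of \cite[Theorem~1]{YAG}
for ordinary channel coding.

\section{Achievability}\label{sec:ach}

Take any PMF that is feasible in \eqref{eq:C}, and put
$\tilde U=(U,V,X)$. Under \eqref{eq:joint} both $I(V;S)$ and
$I(X;S|U,V)$ are zero, so the chain rule gives
\begin{equation}\label{eq:absorb}
I(\tilde U;S)=I(U;S|V),\qquad I(\tilde U;Y)\ge I(U;Y|V).
\end{equation}
Renaming $\tilde U$ as $U$, we may thus assume that $V$ is constant and
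that $X=\phi(U)$ for some mapping~$\phi$. The joint PMF is then
\begin{equation}\label{eq:Q}
Q(s,u,y)=Q_{S,U}(s,u)\,W(y|\phi(u),s).
\end{equation}
Define the likelihood ratios
\begin{equation}
\alpha(u,s)=\frac{Q_{S,U}(s,u)}{Q_U(u)\,Q_S(s)},\qquad
\beta(u,y)=\frac{Q_{U,Y}(u,y)}{Q_U(u)\,Q_Y(y)},
\end{equation}
with $0/0=0$. We first treat a single channel use.

\begin{lemma}\label{lem:oneshot}
For any PMF of the form \eqref{eq:Q} and any nonempty finite sets $\M$
and $\T$, there is a scheme for one channel use with
\begin{equation}\label{eq:oneshot}
\Pr[\hat M=M]\ge\E_Q\!\left[\frac1{1+\Delta(S,U,Y)}\right],
\end{equation}
where, for $Q(s,u,y)>0$,
\begin{equation}\label{eq:Delta}
\Delta(s,u,y)\triangleq\frac{\alpha(u,s)-1}{|\T|}
+\frac{|\M|-1}{|\T|}\cdot\frac{\alpha(u,s)}{\beta(u,y)}\;>\;-1.
\end{equation}
\end{lemma}

\begin{proof}
Place in each cell $(m,t)\in\M\times\T$ a codeword $U_{m,t}\sim Q_U$
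and a mean-one exponential weight $Z_{m,t}$, all drawn independently.
This table determines the scheme
\begin{equation}
h(s,m)=\argmax_{t\in\T}\frac{\alpha(U_{m,t},s)}{Z_{m,t}},\quad
f(m,t)=\phi(U_{m,t}),\quad
\psi(y,t)=\argmax_{m\in\M}\frac{\beta(U_{m,t},y)}{Z_{m,t}},
\end{equation}
with ties broken in a fixed order.

Fix a cell $(m,t)$ and a triple with $Q(s,u,y)>0$, and write
$a=\alpha(u,s)>0$ and $b=\beta(u,y)>0$. In this paragraph $s$ and $y$
are fixed arguments of $h$ and $\psi$, and only the table is random.
Condition on $U_{m,t}=u$ and $Z_{m,t}=z$. Another cell of row $m$, with
contents $(U',Z')$, scores strictly below $(m,t)$ in the helper's
maximization with probability
\begin{equation}\label{eq:jensen}
\Pr\bigl[Z'>z\,\alpha(U',s)/a\bigr]
=\E\bigl[e^{-z\,\alpha(U',s)/a}\bigr]\ge e^{-z/a}.
\end{equation}
The last step is Jensen's inequality, with
$\E[\alpha(U',s)]=\sum_{u'}Q_{U|S}(u'|s)=1$. In the same way, another
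cell of column $t$ scores strictly below $(m,t)$ in the decoder's
maximization with probability at least $e^{-z/b}$. The $|\T|-1$ rivals
in the row and the $|\M|-1$ rivals in the column are all different
cells, so these events are independent. Multiplying their probabilities
and integrating over $z$ yields
\begin{align}
\Pr\bigl[h(s,m)=t,\ \psi(y,t)=m\bigm|U_{m,t}=u\bigr]
&\ge\int_0^\infty e^{-z}\,e^{-z(|\T|-1)/a}\,e^{-z(|\M|-1)/b}\,
\mathrm dz\notag\\
&=\frac{\alpha(u,s)}{|\T|\,\bigl(1+\Delta(s,u,y)\bigr)}.
\label{eq:agree}
\end{align}

For a given table, message $m$ is decoded correctly with probability
\begin{equation}
\sum_{t,s,y}Q_S(s)\,W\bigl(y\big|\phi(U_{m,t}),s\bigr)\,
\mathbf 1\{h(s,m)=t,\ \psi(y,t)=m\}.
\end{equation}
Average each term over the table by conditioning on $U_{m,t}=u$, and
drop the triples with $Q(s,u,y)=0$. By \eqref{eq:agree}, the result is
at least
\begin{equation}
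\sum_{t\in\T}\ \sum_{(s,u,y)\colon Q(s,u,y)>0}
\frac{Q_U(u)\,Q_S(s)\,\alpha(u,s)\,W(y|\phi(u),s)}
{|\T|\,\bigl(1+\Delta(s,u,y)\bigr)}.
\end{equation}
The numerator is $Q(s,u,y)$, so this is the right-hand side of
\eqref{eq:oneshot}. The bound holds for every $m$, and hence for the
average over $m$. Some table therefore satisfies \eqref{eq:oneshot}.
\end{proof}

Now suppose that $I(U;S)\le\Rh$ and $R<I(U;Y)-I(U;S)+\Rh$. Choose
$\rho\in(0,1)$ so close to one that
\begin{equation}\label{eq:rho}
R<\rho\,\bigl(I(U;Y)-I(U;S)\bigr)+\Rh.
\end{equation}
(The purpose of $\rho$ is to cover the boundary case $I(U;S)=\Rh$.)
Regard the first $\lceil\rho n\rceil$ channel uses as a single use and
ignore the others. Apply Lemma~\ref{lem:oneshot} with the
$\lceil\rho n\rceil$-fold product of~$Q$. Under this product PMF,
$\log\alpha$ and $\log\beta$ are sums of bounded IID terms, so
\begin{equation}
\tfrac1n\log\alpha\to\rho\,I(U;S)\quad\text{and}\quad
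\tfrac1n\log\beta\to\rho\,I(U;Y)\qquad\text{in probability.}
\end{equation}
By \eqref{eq:rho}, the second term in \eqref{eq:Delta} tends to zero in
probability. So does the first: either $I(U;S)=0$, in which case
$\alpha=1$, or $0<\rho\,I(U;S)<\Rh$. Hence, for every $\epsilon>0$,
\begin{equation}
\Pr[\hat M=M]\ge\frac{\Pr[\Delta\le\epsilon]}{1+\epsilon}
\longrightarrow\frac1{1+\epsilon}.
\end{equation}
The probability of error thus vanishes, which proves that
$C(\Rh)\ge\CiRh$.

\section{Converse}\label{sec:conv}

Given any scheme of blocklength $n$, set $U_k=(M,T,S^{k-1},Y^{k-1})$.
Let $V$ be uniform on $\{1,\dots,n\}$ and independent of everything
else, and let $(U,S,X,Y)=(U_V,S_V,X_V,Y_V)$. The joint PMF has the form
\eqref{eq:joint}: each $S_k$ has law $Q_S$, each $X_k$ is a function of
$U_k$, and the law of $Y_k$ given $(U_k,S_k,X_k)$ is
$W(\cdot|X_k,S_k)$.

Since the channel is memoryless, the law of $Y^{k-1}$ given
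$(M,T,S^n)$ depends only on $(M,T,S^{k-1})$. This gives the first
equality in
\begin{equation}\label{eq:identity}
n\,I(U;S|V)=\sum_{k=1}^nI(S_k;M,T,S^{k-1})
=\sum_{k=1}^nI(S_k;T|M,S^{k-1})=H(T|M).
\end{equation}
The second holds because $S_k$ is independent of $(M,S^{k-1})$. The
third follows from the chain rule and $H(T|M,S^n)=0$. As
$H(T|M)\le n\Rh$, our PMF is feasible in \eqref{eq:C}.

Writing $P_{\mathrm e}=\Pr[\hat M\ne M]$, we obtain from Fano's
inequality
\begin{align}
(1-P_{\mathrm e})\,nR-1
&\le I(M;T,Y^n)\\
&=H(T,Y^n)-H(T|M)-\sum_{k=1}^nH(Y_k|M,T,Y^{k-1})\\
&\le n\Rh+\sum_{k=1}^nH(Y_k)-n\,I(U;S|V)-\sum_{k=1}^nH(Y_k|U_k)
\label{eq:step}\\
&=n\bigl(I(U;Y|V)-I(U;S|V)+\Rh\bigr)\;\le\;n\,\CiRh.
\end{align}
Here \eqref{eq:step} uses the subadditivity of entropy, the identity
\eqref{eq:identity}, and the fact that conditioning cannot increase
entropy. If $P_{\mathrm e}\to0$ as $n\to\infty$, it follows that
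$R\le\CiRh$. This completes the proof of Theorem~\ref{thm:C}.

\appendix

\section{Proof of Proposition~\ref{prop:card}}\label{app:card}

We use the usual convex-hull argument, as in \cite[Appendix~A]{LWY}
and \cite[Appendix~C]{EGK}. By \eqref{eq:absorb}, it suffices to
consider $V$ constant and $X=\phi(U)$. For $x\in\set X$ and a PMF $\pi$
on $\set S$, let $p_{x,\pi}$ be the PMF on $\set X\times\set S$ under
which $X=x$ and $S\sim\pi$. Write $pW$ for the output PMF induced by a
PMF $p$ on $\set X\times\set S$, and put
\begin{equation}
F(x,\pi)=\bigl(p_{x,\pi},\ H(\pi),\ H(p_{x,\pi}W)\bigr).
\end{equation}
The mapping $F$ is continuous on a compact set. The convex hull $K$ of
its range is therefore a compact subset of an affine space of dimension
$d=|\set X|\,|\set S|+1$.

Averaging $F(\phi(u),Q_{S|U=u})$ over $u\sim Q_U$ gives the point
$\bigl(Q_{X,S},H(S|U),H(Y|U)\bigr)$ of $K$. Conversely, every
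$(p,\sigma,\tau)\in K$ for which $p$ has $S$-marginal $Q_S$ arises in
this way: let $U$ index the terms of a convex combination that
represents it. Thus \eqref{eq:C} is the supremum of the continuous
function
\begin{equation}
H(pW)-\tau-H(Q_S)+\sigma+\Rh
\end{equation}
over the points of $K$ that satisfy this marginal condition and
$H(Q_S)-\sigma\le\Rh$. These points form a compact set, which is
nonempty because it contains $F(x,Q_S)$. A maximizer therefore exists.

The maximizer is not interior to $K$ in the $d$-dimensional space, for
otherwise $\tau$ could be lowered. It thus lies on a supporting
hyperplane of $K$, and so does every point that has positive weight in
a convex combination representing it. This hyperplane has dimension
$d-1$, so by Carath\'eodory's theorem $d$ of those points suffice.
Hence $U$ need take at most $d$ values.

\end{document}
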